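# A Short Proof of the Performance Bounds for Compressive Detection of Random Subspace Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Razavi, Valkama and Cabric detect a Gaussian subspace signal in noise of unknown variance by comparing the energies measured along its strongest and weakest directions. Their main theorem gives the probability of false alarm as a tail of the $F$-distribution and places the probability of detection between two such tails. We prove this theorem from one covariance identity and one scalar inequality. The proof treats both hypotheses at once and uses no matrix inverse or matrix inequality. We also restore a normalizing factor that the statement needs when the two sets of samplers differ in size. A separate argument shows that, among orthogonal designs, theirs maximizes the probability of detection itself, and not only the expressions that bound it.

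**Keywords:** Compressive detection, energy ratio, $F$-test, Gaussian quadratic forms.

## I. Introduction

Compressive Sensing recovers structured signals from a few linear measurements [1]. Such measurements can also be used to decide whether a signal is present, without recovering it [2]. When the noise variance is unknown, the measured energy cannot be compared with a fixed threshold, and a reference has to be taken from the data.

Razavi, Valkama and Cabric [3] obtain this reference by pointing some of the measurement devices along the directions where the signal is weakest. Their main result [3, Theorem 2] describes the performance of the resulting energy-ratio test. It is the basis of their analyses of unbiasedness, hardware allocation and imprecise measurements.

In this paper we give a shorter proof of that theorem. The original proof starts from the measurements and whitens them, separately for each set of devices and each hypothesis. We instead generate the measurements from one array of independent standard Gaussian variables. The hypothesis then affects only a list of scalar weights, and the theorem follows because the list is ordered.

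**Related work:** The closest work is [3], and we know of no other published proof of its main theorem. The model, the design and the bounds below all come from there. Earlier energy-ratio detectors include the $F$-test studied by Hory and Hero [4] and the max-min SNR detector of Bogale and Vandendorpe [5], whose analysis is asymptotic.

Our tools are classical. Writing Gaussian quadratic forms as weighted sums of chi-squared variables is standard [6], [7]; see [8] for a recent account. Enclosing a ratio of such forms between simpler ratios goes back at least to Durbin and Watson [9]. Theorem 1 is Fan's maximum principle [10], and we give the usual argument for it. Eigenvalue bounds for regression tests with correlated errors [11]–[13] are close relatives of Theorem 3, so we claim no priority for the inequality behind that theorem. Our contribution is to shorten and complete the analysis of [3] with these tools.

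**Notations and Mathematical Preliminaries:** All quantities are real. The eigenvalues of a symmetric matrix $\mathbf A$ are $\lambda_1(\mathbf A)\ge\lambda_2(\mathbf A)\ge\cdots$, and $\mathbf A\preceq\mathbf B$ means that $\mathbf B-\mathbf A$ is positive semidefinite. By definition, $F(d_1,d_2)$ is the law of $(Y_1/d_1)/(Y_2/d_2)$ for independent $Y_1\sim\chi^2_{d_1}$ and $Y_2\sim\chi^2_{d_2}$. Its tail probability is $\mathbb Q_{F(d_1,d_2)}$.

**Paper Organization:** Section II states the model. Section III-A describes the detector and proves the main result, Theorem 2, whose proof uses no other theorem or lemma of the paper. Section III-B compares orthogonal designs, and Section IV concludes.

## II. System Model

Let $\mathbf H\in\mathbb R^{N\times K}$ be known, with left-singular vectors $\mathbf u_1,\ldots,\mathbf u_N$. These form an orthonormal basis of eigenvectors of $\mathbf H\mathbf H^T$, with eigenvalues $\rho_1^2\ge\cdots\ge\rho_N^2\ge0$. The outputs of $M\le N$ measurement devices are

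$$
\mathbf z[n]=\mathbf\Phi\mathbf H\mathbf x[n]+\mathbf w^\phi[n],\qquad n=1,\ldots,N_b, \tag{1}
$$

where $\mathbf x[n]\sim\mathcal N(\mathbf 0,\sigma_x^2\mathbf I_K)$ and each row $\boldsymbol\phi_m^T$ of $\mathbf\Phi\in\mathbb R^{M\times N}$ has norm $1/\sqrt M$.

The $m$-th entry of $\mathbf w^\phi[n]$ is $\boldsymbol\phi_m^T\mathbf w_m[n]$, where $\mathbf w_m[n]\sim\mathcal N(\mathbf 0,\sigma_0^2\mathbf I_N)$ and $\sigma_0>0$ is unknown. All the vectors $\mathbf x[n]$ and $\mathbf w_m[n]$ are independent, so $\mathbf w^\phi[n]\sim\mathcal N(\mathbf 0,\frac{\sigma_0^2}{M}\mathbf I_M)$. The hypotheses of absent and present signal are

$$
\mathcal H_0:\ \sigma_x=0,\qquad\mathcal H_1:\ \sigma_x>0 .
$$

The first $M_1\ge1$ rows of $\mathbf\Phi$ form $\mathbf\Phi_s$, with output $\mathbf z_s[n]$. The remaining $M_2=M-M_1\ge1$ rows form $\mathbf\Phi_o$, with output $\mathbf z_o[n]$. Put

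$$
a_i\triangleq\sigma_0^2+\sigma_x^2\rho_i^2,\qquad
\mathbf R\triangleq\sigma_0^2\mathbf I_N+\sigma_x^2\mathbf H\mathbf H^T=\sum_{i=1}^N a_i\mathbf u_i\mathbf u_i^T,
$$

so that $a_1\ge\cdots\ge a_N>0$. A design is *orthogonal* if $M\mathbf\Phi\mathbf\Phi^T=\mathbf I_M$. For such a design, (1) gives

$$
\operatorname{Cov}(\mathbf z[n])=\sigma_x^2\mathbf\Phi\mathbf H\mathbf H^T\mathbf\Phi^T+\tfrac{\sigma_0^2}{M}\mathbf I_M=\mathbf\Phi\mathbf R\mathbf\Phi^T. \tag{2}
$$

## III. Compressive Subspace Detection

### A. Maximally-Uncorrelated Compressive Detector

The design of [3] is

$$
\mathbf\Phi_s=\tfrac1{\sqrt M}\mathbf T_s[\mathbf u_1,\ldots,\mathbf u_{M_1}]^T,\qquad
\mathbf\Phi_o=\tfrac1{\sqrt M}\mathbf T_o[\mathbf u_{N-M_2+1},\ldots,\mathbf u_N]^T, \tag{3}
$$

where $\mathbf T_s$ and $\mathbf T_o$ are arbitrary orthogonal matrices. Since $M\le N$, the two sets of indices are disjoint and the design is orthogonal. It is motivated by the following property.

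**Theorem 1** ([3, Theorem 1]). *The matrix $\mathbf\Phi_s$ in (3) maximizes $\mathbb E\|\mathbf z_s[n]\|^2$ subject to $M\mathbf\Phi_s\mathbf\Phi_s^T=\mathbf I_{M_1}$. The matrix $\mathbf\Phi_o$ in (3) minimizes $\mathbb E\|\mathbf z_o[n]\|^2$ subject to $M\mathbf\Phi_o\mathbf\Phi_o^T=\mathbf I_{M_2}$.*

*Proof:* For a feasible $\mathbf\Phi_s$, the matrix $M\mathbf\Phi_s^T\mathbf\Phi_s$ is an orthogonal projection of rank $M_1$. Hence the numbers $p_i=M\|\mathbf\Phi_s\mathbf u_i\|^2$ lie in $[0,1]$ and sum to $M_1$. The computation (2), applied to $\mathbf\Phi_s$, gives $M\,\mathbb E\|\mathbf z_s[n]\|^2=\sum_i a_ip_i$. For the design (3) these numbers are $p_i^*=1$ when $i\le M_1$ and $p_i^*=0$ otherwise. Therefore

$$
\sum_i a_i(p_i^*-p_i)=\sum_i(a_i-a_{M_1})(p_i^*-p_i)\ge0,
$$

because every term of the second sum is nonnegative. For $\mathbf\Phi_o$, we have $p_i^*=1$ on the last $M_2$ indices, and subtracting $a_{N-M_2+1}$ in place of $a_{M_1}$ makes every term nonpositive. ∎

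We now come to the main theorem.

**Theorem 2** ([3, Theorem 2], normalized as explained in Remark 1). *For the design (3) and any $\gamma>0$, the test*

$$
\mathcal T=\frac{\frac1{M_1}\sum_{n=1}^{N_b}\|\mathbf z_s[n]\|^2}{\frac1{M_2}\sum_{n=1}^{N_b}\|\mathbf z_o[n]\|^2}\ \overset{\mathcal H_1}{\underset{\mathcal H_0}{\gtrless}}\ \gamma \tag{4}
$$

*has probability of false alarm*

$$
P_{\rm FA}=\mathbb Q_{F(M_1N_b,M_2N_b)}(\gamma), \tag{5}
$$

*and its probability of detection satisfies*

$$
\mathbb Q_{F(M_1N_b,M_2N_b)}(\eta_{lb}\gamma)\le P_{\rm D}\le\mathbb Q_{F(M_1N_b,M_2N_b)}(\eta_{ub}\gamma), \tag{6}
$$

*where*

$$
\eta_{lb}=\frac{\sigma_0^2+\sigma_x^2\rho_{N-M_2+1}^2}{\sigma_0^2+\sigma_x^2\rho_{M_1}^2},\qquad
\eta_{ub}=\frac{\sigma_0^2+\sigma_x^2\rho_N^2}{\sigma_0^2+\sigma_x^2\rho_1^2}.
$$

*Proof:* The law of a centered Gaussian vector is determined by its covariance. So by (2) we may take $\mathbf z[n]=\mathbf\Phi\sum_i\sqrt{a_i}\,g_i[n]\,\mathbf u_i$, with independent $g_i[n]\sim\mathcal N(0,1)$. Since $\mathbf T_s$ and $\mathbf T_o$ preserve norms,

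$$
\mathcal T=\frac{\frac1{M_1}\sum_{i\le M_1}a_iX_i}{\frac1{M_2}\sum_{i>N-M_2}a_iX_i},\qquad X_i\triangleq\sum_{n=1}^{N_b}g_i[n]^2. \tag{7}
$$

Let $\mathcal F$ be the same ratio with every weight $a_i$ replaced by $1$. The two sums share no index, so $\mathcal F\sim F(M_1N_b,M_2N_b)$ by definition. Each weight lies between the first and the last weight of its sum, and hence

$$
\frac{\mathcal F}{\eta_{lb}}=\frac{a_{M_1}}{a_{N-M_2+1}}\,\mathcal F\ \le\ \mathcal T\ \le\ \frac{a_1}{a_N}\,\mathcal F=\frac{\mathcal F}{\eta_{ub}}. \tag{8}
$$

Taking the probability that each member exceeds $\gamma$ gives (6). When $\sigma_x=0$, (8) reads $\mathcal T=\mathcal F$, which gives (5). ∎

**Remark 1:** The statistic printed in [3] omits the factors $1/M_1$ and $1/M_2$. This makes no difference when $M_1=M_2$, but otherwise they are necessary. For example, take $M_1=1$ and $M_2=N_b=2$. Under $\mathcal H_0$ the unnormalized ratio is $Y_1/Y_2$, with independent $Y_1\sim\chi_2^2$ and $Y_2\sim\chi_4^2$. Its tail is $\mathbb E\,e^{-\gamma Y_2/2}=(1+\gamma)^{-2}$, whereas $\mathbb Q_{F(2,4)}(\gamma)=(1+\gamma/2)^{-2}$.

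For the unnormalized ratio, (5) and (6) hold with $M_2\gamma/M_1$ in place of $\gamma$. The correction therefore only relabels the threshold. At every given $P_{\rm FA}$, the bounds on $P_{\rm D}$ are exactly those claimed in [3]. □

**Remark 2:** The proof in [3] derives four Gaussian laws and four chi-squared laws, one for each set of devices under each hypothesis. It inverts two covariance matrices, finds the four extreme eigenvalues of the inverses, and applies the Rayleigh–Ritz theorem twice. It also needs the numerator and denominator to be independent, which it leaves implicit.

Here (7) replaces the case distinction and the inversions, and it exhibits the independence. All that remains of the Rayleigh–Ritz step is the ordering of the numbers $a_i$. □

**Remark 3:** The other detectors of [3] can be analyzed in the same way. When $\sigma_0$ is known, the denominator is dropped and the statistic is $\sigma_0^{-2}\sum_{i\le M_1}a_iX_i$. It lies between $a_{M_1}Y/\sigma_0^2$ and $a_1Y/\sigma_0^2$, where $Y=\sum_{i\le M_1}X_i\sim\chi^2_{M_1N_b}$. This proves [3, Proposition 1].

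The Fully-Correlated detector averages $M_1$ measurements along $\mathbf u_1$ to get $\bar z_s[n]$, and $M_2$ measurements along $\mathbf u_N$ to get $\bar z_o[n]$. These jointly Gaussian averages are independent, since $\mathbf u_1^T\mathbf H\mathbf H^T\mathbf u_N=0$ and the devices have independent noise. The variances of $\sqrt{MM_1}\,\bar z_s[n]$ and $\sqrt{MM_2}\,\bar z_o[n]$ are $v_s=\sigma_0^2+M_1\sigma_x^2\rho_1^2$ and $v_o=\sigma_0^2+M_2\sigma_x^2\rho_N^2$. The ratio of their energies is thus $v_s/v_o$ times an $F(N_b,N_b)$ variable, which proves [3, Theorem 4]. □

### B. Optimality Among Orthogonal Designs

Corollary 1 of [3] compares orthogonal designs through expressions analogous to the two bounds in (6). We compare their actual probabilities of detection. We use Sylvester's law of inertia [14, Section 4.5], which says that congruent symmetric matrices have equally many positive eigenvalues and equally many negative ones. We also need the following standard consequence of the Courant–Fischer dimension count.

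**Lemma 1.** *Let $\mathbf S$ and $\mathbf B$ be symmetric, let $\mathbf W^T\mathbf W=\mathbf I_m$, and suppose that $\mathbf S\preceq\mathbf W^T\mathbf B\mathbf W$. Then $\lambda_i(\mathbf S)\le\lambda_i(\mathbf B)$ for $1\le i\le m$.*

*Proof:* In the span of the first $i$ eigenvectors of $\mathbf S$, choose a unit vector $\mathbf v$ such that $\mathbf W\mathbf v$ is orthogonal to the first $i-1$ eigenvectors of $\mathbf B$. This is possible because only $i-1$ linear conditions are imposed. Then

$$
\lambda_i(\mathbf S)\le\mathbf v^T\mathbf S\mathbf v\le(\mathbf W\mathbf v)^T\mathbf B(\mathbf W\mathbf v)\le\lambda_i(\mathbf B).\qquad∎
$$

**Theorem 3.** *Fix $M_1$, $M_2$, $N_b$ and $\gamma>0$. The test (4) has the probability of false alarm (5) for every orthogonal design. Among these designs, (3) maximizes $P_{\rm D}$ for all $\sigma_0,\sigma_x>0$.*

*Proof:* Under $\mathcal H_0$ the law of the data does not depend on the design, which proves the first claim. For the second, take any orthogonal design and set

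$$
\mathbf W=\sqrt M\,\mathbf\Phi^T,\quad\mathbf C=\mathbf W^T\mathbf R\mathbf W,\quad t=\frac{\gamma M_1}{M_2},\quad\mathbf J=\operatorname{diag}(\mathbf I_{M_1},-t\mathbf I_{M_2}).
$$

The test decides $\mathcal H_1$ when $\sum_n\mathbf z[n]^T\mathbf J\mathbf z[n]>0$. By (2) we may take $\sqrt M\,\mathbf z[n]=\mathbf C^{1/2}\mathbf g[n]$, with independent standard Gaussian vectors $\mathbf g[n]$.

The matrix $\mathbf A=\mathbf C^{1/2}\mathbf J\mathbf C^{1/2}$ is congruent to $\mathbf J$. It therefore has $M_1$ positive eigenvalues $b_1\ge\cdots\ge b_{M_1}$ and $M_2$ negative eigenvalues $-c_1\ge\cdots\ge-c_{M_2}$. Diagonalizing it gives

$$
P_{\rm D}=\mathbb P\Big(\sum_{i=1}^{M_1}b_iX_i>\sum_{j=1}^{M_2}c_jX'_j\Big), \tag{9}
$$

where all the $X_i$ and $X_j'$ are independent $\chi^2_{N_b}$ variables. By (7), the probability of detection of the design (3) is given by (9) with $a_i$ in place of $b_i$ and $t\,a_{N+1-j}$ in place of $c_j$. So it suffices to prove

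$$
b_i\le a_i,\qquad c_j\ge t\,a_{N+1-j}.
$$

Since $\mathbf J\preceq\mathbf I_M$, we have $\mathbf A\preceq\mathbf W^T\mathbf R\mathbf W$, and Lemma 1 gives $b_i\le a_i$. Since $-t\mathbf J^{-1}\preceq\mathbf I_M$, we have $-t\mathbf A^{-1}\preceq\mathbf C^{-1}$. Applying Lemma 1 to this inequality, and then to $-\mathbf C=\mathbf W^T(-\mathbf R)\mathbf W$, yields

$$
\frac t{c_j}=\lambda_j(-t\mathbf A^{-1})\le\lambda_j(\mathbf C^{-1})=\frac1{\lambda_{M+1-j}(\mathbf C)}\le\frac1{a_{N+1-j}}.\qquad∎
$$

**Remark 4:** Let $\mathbf C_s$ and $\mathbf C_o$ be the diagonal blocks of $\mathbf C$. For a general orthogonal design, the analogues of $\eta_{lb}$ and $\eta_{ub}$ are $\lambda_1(\mathbf C_o)/\lambda_{M_1}(\mathbf C_s)$ and $\lambda_{M_2}(\mathbf C_o)/\lambda_1(\mathbf C_s)$. Lemma 1, applied to $\mathbf C_s$ and $-\mathbf C_o$, shows that (3) minimizes both. This is the comparison made in [3, Corollary 1].

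These ratios need not yield bounds on $P_{\rm D}$, because $\mathbf z_s[n]$ and $\mathbf z_o[n]$ may be dependent. Take $\mathbf H=[1,0]^T$, $M_1=M_2=N_b=1$, $\mathbf\Phi_s=\frac12[1,1]$ and $\mathbf\Phi_o=\frac12[1,-1]$. Both ratios equal $1$, so the analogue of (6) would force $P_{\rm D}=P_{\rm FA}$. Yet $\mathcal T\to1$ in probability as $\sigma_x\to\infty$, so $P_{\rm D}\to0$ for every $\gamma>1$. Theorem 3 covers such designs as well. □

## IV. Conclusion

We proved the performance theorem of Razavi, Valkama and Cabric for all numbers of devices, sample sizes and thresholds, with the threshold correctly normalized. In the eigenbasis of the signal covariance, the test statistic is an $F$-ratio with ordered weights inserted. Bounding the weights gives both detection bounds, and equal weights give the probability of false alarm. A separate eigenvalue comparison showed that no orthogonal design gives the energy-ratio test more power than theirs.
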